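\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theo}[lemma]{Theorem}
\newtheorem{coro}[lemma]{Corollary}

\def\cc{\mathbb{C}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}
\def\tr{{\rm tr}}
\def\Id{{\rm Id}}
\def\eps{\varepsilon}
\def\eq{\varepsilon_{\rm q}}
\def\ecl{\varepsilon_{\rm cl}}
\def\epsp{\varepsilon_{\rm ps}}
\newcommand{\past}[1]{\mathsf{P}(#1)}
\newcommand{\fut}[1]{\mathsf{F}(#1)}

\begin{document}

\title{Bell-type Limits on Spectral Concentration Bounds\\ for Quantum Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The concentration inequalities of Girotti, Garrahan and Gu\c{t}\u{a} for the output of a quantum Markov chain involve a spectral gap or a pseudoresolvent norm of the channel. We ask how far these constants can be improved by choosing another model of the same output process, in any dimension. Using Bell inequalities adapted to the KMS inner product, we construct: (i) for each $\delta\in(0,1)$, a qutrit chain whose output is one-dependent, and so concentrates uniformly in $\delta$, although every quantum model of it has gap at most $7\delta$ and pseudoresolvent norm at least $1/(28\delta)$; (ii) a two-qubit chain with gap $1$ whose output has no classical model with gap above $36\delta$; (iii) a four-letter process, $\psi$-mixing at any prescribed positive rate, with no gapped quantum model; (iv) a process on a finite alphabet with a gapped infinite dimensional quantum model and no gapped classical one. The orders in (i) and (ii) are optimal, and in higher dimensional versions the bounds on the gap are asymptotically exact.
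\end{abstract}

\section{Introduction}

Measuring the probes which leave a quantum Markov chain produces a classical stochastic process $(X_k)$. Girotti, Garrahan and Gu\c{t}\u{a} \cite{GGG} proved two finite time bounds for its averages $\bar f_n=\frac1n\sum_{k=1}^n f(X_k)$. Let the chain be finite dimensional, irreducible and stationary, with channel $\Phi$, and let $f(X_1)$ have mean zero and variance $v$, with $\|f\|_\infty=c$. Theorems 3 and 5 of \cite{GGG} give
\begin{align}
\PP(\bar f_n\geq\gamma)&\leq\exp\left(-n\frac{\gamma^2\eps}{6v}\,h\left(\frac{10c\gamma}{3v}\right)\right), && h(x)=(\sqrt{1+x}+x/2+1)^{-1},\label{eq:B}\\
\PP(\bar f_n\geq\gamma)&\leq\exp\left(-\frac{(n\gamma-2(1+R)c)^2}{2(n-1)(1+R)^2c^2}\right), && n\gamma\geq2(1+R)c.\label{eq:H}
\end{align}
Here $\eps$ is the spectral gap of $\Phi^\dagger\Phi$ in the KMS inner product, and $R$ is the uniform norm of $(\Id-\Phi)^{-1}$ on centered operators. These results extend classical bounds from \cite{Le98,GO02}. In the classical theory $\eps$ has also been replaced by the pseudo spectral gap \cite{Pa15} and by the singular value gap of the generator \cite{Ch23,HL24,Zh26}.

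Two-state chains show that the linear dependence on $\eps$ in \eqref{eq:B} cannot be improved in general \cite{LP04}. Another kind of improvement remains available. The left hand sides depend only on the law of the output, so the right hand sides may be evaluated on any model of that law. This freedom is used in \cite[Section 5.1]{GGG}: for classical fluxes the doubled chain has no gap, whereas a different model does. We therefore study
\[
\eq(X)=\sup_{\text{quantum models of }X}\eps,\qquad \ecl(X)=\sup_{\text{classical models of }X}\eps,
\]
and the analogous optimisation of the other constants, with no bound on the dimension.

A natural test case is given by \emph{one-dependent} processes, for which $(X_k)_{k\leq0}$ and $(X_k)_{k\geq2}$ are independent. Their even and odd subsequences are i.i.d., so the Cauchy--Schwarz inequality gives $\EE[e^{un\bar f_n}]\leq\EE[e^{2uf(X_1)}]^{n/2}$, a splitting that goes back to \cite{Ho63}. Bernstein's estimate for a single variable then yields
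\begin{equation}\label{eq:true}
\PP(\bar f_n\geq\gamma)\leq\exp\left(-\frac{n\gamma^2}{4(v+c\gamma/3)}\right).
\end{equation}
One might expect that a well chosen model recovers \eqref{eq:true} up to a universal constant. We show that this is false, and that the obstruction is Bell nonlocality. We prove the following.
\begin{itemize}
\item There are finite dimensional chains with one-dependent output and arbitrarily small gap for which no quantum model improves the gap by more than a factor $1+o(1)$, or $R$ by more than a constant factor, {\bf Theorem \ref{theo:q}}.
\item There are measurements of the completely depolarizing channel, for which \eqref{eq:B} holds with $\eps=1$, such that all classical models of the output have arbitrarily small gap, {\bf Theorem \ref{theo:cl}}.
\item The pairs $(\ecl,\eq)$ of one-dependent finite-state processes are dense in the triangle $0\leq\ecl\leq\eq\leq1$, {\bf Corollary \ref{coro}}.
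\item If infinite memory is allowed, each of the two separations becomes infinite for a single process on a finite alphabet, {\bf Theorems \ref{theo:noq}} and {\bf\ref{theo:nocl}}.
\end{itemize}

The closest earlier results we know concern one-dependent processes which are not block factors of an i.i.d.\ sequence \cite{AGKV89,BGM93,HL16}. They exclude classical models with $\eps=1$, but do not estimate $\ecl$ or $\eq$. Comparisons between classical and quantum models have mainly addressed memory size \cite{MBW10,FLW24,ZBB24,RE25}; in particular, \cite{Gao22} uses nonlocality and the magic square to separate the expressive power of generative models. The idea of stretching a nonlocal game along a line by teleportation comes from work on shallow circuits \cite{BGKT20}, and Bell inequalities with imperfectly free questions are studied in \cite{Ha10}. The new step here is an inequality which turns the value of a game into a bound on the gap of every model (Proposition \ref{prop:main}).

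Section \ref{sec:prel} defines models and proves two Bell inequalities. Section \ref{sec:main} contains the finite dimensional results, Section \ref{sec:ext} the infinite separations, and Section \ref{sec:concl} some open questions.

\section{Notation and preliminaries}\label{sec:prel}

\subsection{Models and their constants}

Let $X=(X_k)_{k\in\mathbb Z}$ be stationary with values in a finite set $I$. A \emph{quantum model} of $X$ consists of a von Neumann algebra $\mathcal M$, a faithful normal state $\sigma$, and normal completely positive maps $(\Phi_i)_{i\in I}$ on $\mathcal M$. We require that $\Phi=\sum_i\Phi_i$ is unital, that $\sigma\circ\Phi=\sigma$, and that
\[
\PP(X_1=i_1,\dots,X_n=i_n)=\sigma(\Phi_{i_1}\cdots\Phi_{i_n}(\one)).
\]
For $\mathcal M=M_d(\cc)$ this covers the perfect and imperfect measurements of \cite{GGG}. The model is \emph{classical} if $\mathcal M$ is commutative. This covers random functions of the states or jumps of any stationary Markov chain.

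The KMS inner product equals $\tr(\sigma^{1/2}x^*\sigma^{1/2}y)$ on $M_d(\cc)$, and $\sigma(x^*y)$ when $\sigma$ is tracial. We use only the following standard facts; see \cite[Section 2.2]{GGG} and, for general algebras, \cite{AC82,Pe84}.
\begin{enumerate}
\item We have $\langle\one,x\rangle=\sigma(x)$ and $\|x\|_2\leq\|x\|$, and $\langle x,y\rangle\geq0$ whenever $x,y\geq0$.
\item The maps $\Phi_i$ and $\Phi$ are contractions for $\|\cdot\|_2$. Their adjoints are completely positive maps on $\mathcal M$, and $\Phi^\dagger$ is unital and preserves $\sigma$.
\end{enumerate}
Let $\mathcal H$ be the Hilbert space completion of $\mathcal M$, ordered by the closure of the positive cone. Expanding $\langle y-x,y+x\rangle\geq0$ shows that
\begin{equation}\label{eq:mono}
-y\leq x\leq y\quad\Longrightarrow\quad\|x\|_2\leq\|y\|_2.
\end{equation}
Write $\|\cdot\|_0$ for the operator norm on $\one^\perp\subset\mathcal H$, and set
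\[
\eps=1-\|\Phi\|_0^2,\qquad \epsp=\sup_{k\geq1}\frac{1-\|\Phi^k\|_0^2}{k}\geq\eps,\qquad \tau=\|(\Id-\Phi)^{-1}\|_0 .
\]
Thus $\epsp$ is the pseudo spectral gap and $1/\tau$ the singular value gap. Let $R$ be the norm of $(\Id-\Phi)^{-1}$ on $\{x\in\mathcal M:\sigma(x)=0\}$ with the uniform norm. The norm of an inverse which does not exist is $\infty$.

\begin{lemma}\label{lem:ces}
The averages $C_n=\frac1n\sum_{k=0}^{n-1}\Phi^k$ satisfy $\|C_n\|_0^2\leq2\min\{\tau,R\}/n$. If $\tau=\infty$, then $\epsp=0$ and $R=\infty$.
\end{lemma}
\begin{proof}
Since $nC_n(\Id-\Phi)=\Id-\Phi^n$, we have $\|C_n\|_0^2\leq\|C_n\|_0\leq2\tau/n$. Likewise $\|C_nx\|\leq2R\|x\|/n$ for centered $x\in\mathcal M$, and hence $\|(C_n^\dagger C_n)^kx\|_2\leq(2R/n)^k\|x\|$ for all $k$. These $x$ are dense in $\one^\perp$, so the spectral theorem gives $\|C_n^\dagger C_n\|_0\leq2R/n$.

If $\epsp>0$ or $R<\infty$, some polynomial with $p(1)=1$ therefore has $\|p(\Phi)\|_0<1$. As $1-z$ divides $1-p(z)$, the map $\Id-\Phi$ is then invertible on $\one^\perp$.
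\end{proof}

\subsection{Past and future}

A real random variable is a \emph{past variable} if it is a function of $(X_k)_{k\leq0}$, and a \emph{future variable} if it is a function of $(X_k)_{k\geq1}$. For variables depending on finitely many outcomes, define
\[
\past F=\sum F(i_{-n},\dots,i_0)\,\Phi^\dagger_{i_0}\cdots\Phi^\dagger_{i_{-n}}(\one),\qquad
\fut G=\sum G(i_1,\dots,i_n)\,\Phi_{i_1}\cdots\Phi_{i_n}(\one).
\]
The second sum has the form $\sum_wG(w)e_w$, with $e_w\geq0$ and $\sum_we_w=\one$. Therefore
\[
\|\fut G\|_2^2\leq\sum_{w,w'}\frac{G(w)^2+G(w')^2}{2}\langle e_w,e_{w'}\rangle=\EE[G^2],
\]
and similarly for $\mathsf P$. So both maps extend to positive contractions from $L^2$ into $\mathcal H$. If $T$ is the shift, $X_k\circ T=X_{k+1}$, then
\begin{equation}\label{eq:pf}
\begin{gathered}
\EE[FG]=\langle\past F,\fut G\rangle,\\
\Phi_i\,\fut G=\fut{1_{X_1=i}\,G\circ T},\qquad \Phi_i^\dagger\,\past F=\past{1_{X_0=i}\,F\circ T^{-1}}.
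\end{gathered}
\end{equation}

\subsection{Two Bell inequalities}

A \emph{game} is a function $W(a,b,\alpha,\beta)\in\{0,1\}$ of two questions $a,b$, each taking $K$ values, and two answers $\alpha,\beta$ from finite sets. Its \emph{classical value} $\omega$ is the maximum of $K^{-2}\sum_{a,b}W(a,b,\alpha(a),\beta(b))$ over all answer functions.

Let a question $A$ and an answer $\hat\alpha$ be past variables, and let $B$ and $\hat\beta$ be future variables. For a bounded past variable $F\geq0$ and a bounded future variable $G\geq0$, put
\[
\mathcal Z(F,G)=\Big(\sum_a\|\past{F1_{A=a}}\|_2^2\Big)^{1/2}\Big(\sum_b\|\fut{G1_{B=b}}\|_2^2\Big)^{1/2}.
\]
This measures how much the memory knows about the questions. The first part of the next lemma is a KMS version of the operator norm form of Tsirelson's bound \cite{Ts80,LPSW07}.

\begin{lemma}\label{lem:bell}
\begin{enumerate}
\item If $A,B\in\mathbb F_2^m$, $K=2^m$ and $\hat\alpha,\hat\beta\in[-1,1]$, then in every quantum model
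\[
\EE[FG\,\hat\alpha\hat\beta(-1)^{A\cdot B}]\leq\sqrt K\,\mathcal Z(F,G).
\]
\item For every game and in every classical model,
\[
\EE[FG\,W(A,B,\hat\alpha,\hat\beta)]\leq K\sqrt\omega\,\mathcal Z(F,G).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. The expectation equals $\sum_{a,b}(-1)^{a\cdot b}\langle\past{\hat\alpha F1_{A=a}},\fut{\hat\beta G1_{B=b}}\rangle$. The matrix $((-1)^{a\cdot b})$ has norm $\sqrt K$. By \eqref{eq:mono}, deleting $\hat\alpha$ and $\hat\beta$ can only increase the norms of the vectors.

2. Here $\mathcal H$ is a space $L^2(E,\sigma)$. Consider the nonnegative functions
\[
x_{a\alpha}=\past{F1_{A=a,\hat\alpha=\alpha}},\qquad y_{b\beta}=\fut{G1_{B=b,\hat\beta=\beta}},
\]
and their sums $x_a,y_b$ over the answers. At each point of $E$, the ratios $x_{a\alpha}/x_a$ and $y_{b\beta}/y_b$ define a randomized classical strategy (chosen arbitrarily where a denominator vanishes). Its winning probabilities $w_{ab}$ satisfy $\sum w_{ab}^2\leq\sum w_{ab}\leq\omega K^2$. Hence, pointwise,
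\[
\sum W(a,b,\alpha,\beta)x_{a\alpha}y_{b\beta}=\sum_{a,b}w_{ab}x_ay_b\leq K\sqrt\omega\,\Big(\sum_ax_a^2\Big)^{1/2}\Big(\sum_by_b^2\Big)^{1/2}.
\]
Integrate and apply the Cauchy--Schwarz inequality.
\end{proof}

\section{Quantum Markov Chains with One-dependent Output}\label{sec:main}

Throughout this section $\delta\in(0,1)$, $s=1-\delta$ and $\eps_0=1-s^2\leq2\delta$.

\subsection{Relay Chains}

Fix a game with $K\geq2$ questions and $L$ answers for each player. Take unit vectors $\psi_{a\alpha}$ spanning $\cc^d$, vectors $\varphi_{b\beta}$ with $\sum_{b,\beta}\ket{\varphi_{b\beta}}\bra{\varphi_{b\beta}}=\one$, and a projective unitary representation $(U_g)_{g\in\Gamma}$ of a finite group. Assume the following.
\begin{itemize}
\item[(R1)] For each $a$, the vectors $(\psi_{a\alpha})_\alpha$ are pairwise non-parallel, and $\Gamma$ permutes them transitively up to phases. The same holds for $(\varphi_{b\beta})_\beta$, for each $b$.
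\item[(R2)] We have $\sum_\beta|\langle\varphi_{b\beta}|\psi_{a\alpha}\rangle|^2=1/K$, and a term vanishes unless $W(a,b,\alpha,\beta)=1$.
\end{itemize}
The \emph{relay chain} has the Kraus operators
\begin{equation}\label{eq:kraus}
V_g=\sqrt{\frac{s}{|\Gamma|}}\,U_g,\qquad V_{b\beta a\alpha}=\sqrt{\frac{\delta}{KL}}\,\ket{\psi_{a\alpha}}\bra{\varphi_{b\beta}}.
\end{equation}
We call the two kinds of outcome \emph{keys} and \emph{clicks}. A click measures the system and prepares a new state, which the keys then scramble until the next click. The channel is
\begin{equation}\label{eq:chan}
\Phi(x)=\frac{s}{|\Gamma|}\sum_gU_g^*xU_g+\delta\,\tr(\sigma x)\one,\qquad\sigma=\frac1{KL}\sum_{a,\alpha}\ket{\psi_{a\alpha}}\bra{\psi_{a\alpha}}.
\end{equation}
It preserves $\sigma$ and is positivity improving, so both \eqref{eq:B} and \eqref{eq:H} apply to it.

In the stationary output, let $A$ be the label $a$ of the last click at a time $\leq0$. Let $B$ be the label $b$ of the first click at a time $\geq1$.

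\begin{lemma}\label{lem:relay}
The output of a relay chain has the following properties.
\begin{enumerate}
\item It has a classical model with $KL$ states, $\eps=\eps_0$ and $\tau=R=1/\delta$.
\item It is one-dependent.
\item Clicks occur independently with probability $\delta$. Each of $A$ and $B$ is uniform and independent of the click times.
\item There are a past variable $\hat\alpha$ and a future variable $\hat\beta$ with $W(A,B,\hat\alpha,\hat\beta)=1$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Start from a uniformly chosen $\psi_{a\alpha}$. The conditional state remains of this form, so its label $(a,\alpha)$ provides a classical model. The transition matrix is $P=sM+\delta\Pi$, where $M$ averages over $\alpha$ and $\Pi$ over both labels. On centered functions $P=sM$ and $(\Id-P)^{-1}=\Id+(s/\delta)M$, which gives the constants.

2. In this model, consider the space $\mathcal V$ of functions $y$ such that $My$ is constant. It contains $\one$ and is preserved by the key maps. A click map sends every function to a multiple of $(a,\alpha)\mapsto|\langle\varphi_{b\beta}|\psi_{a\alpha}\rangle|^2$. The sum of this function over $\alpha$ is independent of $\beta$ by (R1), and thus equals $1/K$ by (R2). So $\fut G\in\mathcal V$ for all $G$. Since $P=\Pi$ on $\mathcal V$, equation \eqref{eq:pf} gives $\EE[F\,(G\circ T)]=\EE[F]\EE[G]$.

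3. By \eqref{eq:kraus} and (R2), in every state $\psi_{a\alpha}$ a click has probability $\delta$ and carries uniform questions.

4. Define $\hat\alpha$ so that the conditional state at time $0$ is $\psi_{A\hat\alpha}$. Let $U$ be the product of the unitaries applied between time $0$ and the next click, and let $\beta$ be the answer measured there. Define $\hat\beta$ by $\varphi_{B\hat\beta}\propto U^*\varphi_{B\beta}$. Almost surely $\langle\varphi_{B\hat\beta}|\psi_{A\hat\alpha}\rangle\neq0$, and (R2) applies.
\end{proof}

The classical model relaxes slowly because it remembers $A$. The next result shows that a model whose Bell inequality forbids perfect play must be almost as slow.

\begin{prop}\label{prop:main}
Consider any model of the output of a relay chain. Suppose that, for some $\theta<1$,
\begin{equation}\label{eq:theta}
\EE[FG]\leq\theta K\mathcal Z(F,G)
\end{equation}
for all bounded past variables $F\geq0$ and future variables $G\geq0$. Then every polynomial $p$ with nonnegative coefficients and $p(1)=1$ satisfies
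\begin{equation}\label{eq:master}
1-\|p(\Phi)\|_0^2\leq\frac{1-p(s)^2}{1-\theta}.
\end{equation}
In particular,
\begin{equation}\label{eq:const}
\eps\leq\epsp\leq\frac{\eps_0}{1-\theta},\qquad\min\{\tau,R\}\geq\frac{1-\theta}{8\delta}.
\end{equation}
\end{prop}

\begin{proof}
We apply the Bell inequality to very long intervals without clicks. Put $\Lambda=\|p(\Phi)\|_0^2$. We may assume $\Lambda<p(s)^2$, since otherwise \eqref{eq:master} is immediate.

\medskip\noindent\textbf{1. Weights for long intervals.}
Let $\mathcal N=\sum_{g\in\Gamma}\Phi_g$ be the part of $\Phi$ corresponding to keys. For $l\geq0$, write $p(z)^l=\sum_kc_{lk}z^k$ and define
\[
G_l=\sum_kc_{lk}1_{\{\text{no click at }1,\dots,k\}},\qquad F_l=\sum_kc_{lk}1_{\{\text{no click at }1-k,\dots,0\}}.
\]
By \eqref{eq:pf} and Lemma \ref{lem:relay}, the positive vectors $y_{l,b}=\fut{G_l1_{B=b}}$ satisfy
\[
y_{l+1,b}=p(\mathcal N)y_{l,b},\qquad\langle\one,y_{l,b}\rangle=p(s)^l/K.
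\]
Moreover, $\EE[F_lG_l]=p(s)^{2l}$.

\medskip\noindent\textbf{2. A recursion for the norms.}
For $y\geq0$ we have $0\leq p(\mathcal N)y\leq p(\Phi)y$. Thus \eqref{eq:mono} gives
\[
\|p(\mathcal N)y\|_2^2\leq\|p(\Phi)y\|_2^2\leq\Lambda\|y\|_2^2+(1-\Lambda)\langle\one,y\rangle^2.
\]
The numbers $v_l=Kp(s)^{-2l}\sum_b\|y_{l,b}\|_2^2$ therefore obey $p(s)^2v_{l+1}\leq\Lambda v_l+1-\Lambda$, so that
\[
\limsup_{l\to\infty}v_l\leq\frac{1-\Lambda}{p(s)^2-\Lambda}.
\]
The same argument with adjoints gives this bound for $v_l'=Kp(s)^{-2l}\sum_a\|\past{F_l1_{A=a}}\|_2^2$. Now \eqref{eq:theta} for $F_l,G_l$ reads $1\leq\theta\sqrt{v_lv_l'}$. Hence $p(s)^2-\Lambda\leq\theta(1-\Lambda)$, which is \eqref{eq:master}.

\medskip\noindent\textbf{3. Choice of the polynomial.}
Taking $p(z)=z^k$ and using $1-s^{2k}\leq k\eps_0$ proves the bound on $\epsp$. If $t=\min\{\tau,R\}$ is finite, take $n=\lceil4t\rceil$ and $p(z)=\frac1n\sum_{k<n}z^k$. By Lemma \ref{lem:ces}, the left hand side of \eqref{eq:master} is at least $1/2$. Since $1-p(s)^2\leq(n-1)\delta\leq4t\delta$, the second bound follows.
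\end{proof}

\subsection{Lower Bound for Quantum Models}

Our first relay chain carries a Popescu--Rohrlich box \cite{PR94}, or its inner product generalisation.

\begin{theo}\label{theo:q}
Let $m\geq1$, $K=2^m$ and $\delta\in(0,1)$. There is a quantum Markov chain on $\cc^{K+1}$, with one Kraus operator per outcome, such that:
\begin{enumerate}
\item its output $X$ is one-dependent, and so satisfies \eqref{eq:true} for every centered $f$;
\item its channel has $\eps=\eps_0$ and $\tau=R=1/\delta$;
\item every quantum model of $X$ satisfies \eqref{eq:const} with $\theta=K^{-1/2}$.
\end{enumerate}
In particular, $\eps_0\leq\eq(X)\leq\eps_0/(1-K^{-1/2})$.
\end{theo}
\begin{proof}
Take an orthonormal basis consisting of $\ket\ast$ and $\ket a$, $a\in\mathbb F_2^m$. For $\alpha,\beta,g\in\{\pm1\}$, set
\[
\psi_{a\alpha}=\frac{\ket\ast+\alpha\ket a}{\sqrt2},\qquad
\varphi_{b\beta}=\frac{\ket\ast+\beta\sum_a(-1)^{a\cdot b}\ket a}{\sqrt{2K}},\qquad
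U_g=\ket\ast\bra\ast+g\sum_a\ket a\bra a.
\]
Orthogonality of characters gives $\sum\ket{\varphi_{b\beta}}\bra{\varphi_{b\beta}}=\one$. The unitary $U_{-1}$ reverses the signs $\alpha$ and $\beta$, so (R1) holds. Since
\[
\langle\varphi_{b\beta}|\psi_{a\alpha}\rangle=\frac{1+\alpha\beta(-1)^{a\cdot b}}{2\sqrt K},
\]
(R2) holds for the winning condition $\alpha\beta=(-1)^{a\cdot b}$. Point 1 follows from Lemma \ref{lem:relay}.

The unitaries commute with $\sigma$. Hence the group average in \eqref{eq:chan} is a KMS-orthogonal projection. It has uniform norm one and is nonzero on centered operators. Point 2 follows as in the first part of Lemma \ref{lem:relay}.

Finally, $\hat\alpha\hat\beta(-1)^{A\cdot B}=1$ almost surely. The first part of Lemma \ref{lem:bell} thus gives \eqref{eq:theta} with $\theta=K^{-1/2}$ in every quantum model, and Proposition \ref{prop:main} applies.
\end{proof}

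For $m=1$ the system is a qutrit with $18$ outcomes, and every model has $\eps\leq7\delta$ and $R\geq1/(28\delta)$. Since $h(x)\leq(2+x/2)^{-1}$, the exponent in \eqref{eq:B} is at most $7\delta/3$ times the one in \eqref{eq:true}, for every model and all $f,n,\gamma$. The asymptotic rate in \eqref{eq:H} is at most $392\,\delta^2\gamma^2/c^2$, whereas \eqref{eq:true} gives at least $3\gamma^2/(16c^2)$ for $\gamma\leq c$.

\subsection{Lower Bound for Classical Models}

The magic square \cite{Me90,Per90} is the array of two-qubit Pauli operators
\[
\begin{pmatrix}\one\otimes\sigma_z&\sigma_z\otimes\one&\sigma_z\otimes\sigma_z\\ \sigma_x\otimes\one&\one\otimes\sigma_x&\sigma_x\otimes\sigma_x\\ -\sigma_x\otimes\sigma_z&-\sigma_z\otimes\sigma_x&\sigma_y\otimes\sigma_y\end{pmatrix}.
\]
The entries of each row commute and have product $\one$. Those of each column commute and have product $-\one$. In the associated game, $a$ is a row and $b$ is a column. The answers are $\alpha,\beta\in\{\pm1\}^3$, with products $1$ and $-1$ respectively, and they win if $\alpha_b=\beta_a$.

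Let $\omega_m$ be the classical value of the game in which $m$ copies must all be won. No array of signs has the required row and column products, and $\omega_1=8/9$. The parallel repetition theorem \cite{Ra98} states that $\omega_1<1$ implies exponential decay of $\omega_m$.

\begin{theo}\label{theo:cl}
Let $m\geq1$, $d=4^m$ and $\delta\in(0,1)$. The channel $\Phi(x)=\tr(x)\one/d$, which has $\eps=\tau=R=1$, admits a Kraus decomposition whose output $X$ has these properties:
\begin{enumerate}
\item it is one-dependent and has a finite classical model with $\eps=\eps_0$ and $\tau=R=1/\delta$;
\item every classical model of $X$ satisfies \eqref{eq:const} with $\theta=\sqrt{\omega_m}$.
\end{enumerate}
In particular, $\eq(X)=1$ and $\eps_0\leq\ecl(X)\leq\eps_0/(1-\sqrt{\omega_m})$.
\end{theo}
\begin{proof}
For $m=1$, let $\psi_{a\alpha}$ be a joint unit eigenvector of row $a$ with eigenvalues $\alpha$. Let $\sqrt3\,\varphi_{b\beta}$ be a joint unit eigenvector of column $b$ with eigenvalues $\beta$. The sixteen Pauli operators $U_g$ permute each of these six bases transitively, which is (R1). Row $a$ and column $b$ share an entry, so $\langle\varphi_{b\beta}|\psi_{a\alpha}\rangle=0$ unless $\alpha_b=\beta_a$. This gives (R2). For general $m$, take tensor products of these vectors and unitaries.

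Here $\sigma=\one/d$, and the Pauli average of $x$ is $\tr(x)\one/d$. So \eqref{eq:chan} is the stated channel. The two points follow from Lemma \ref{lem:relay}, the second part of Lemma \ref{lem:bell}, and Proposition \ref{prop:main}.
\end{proof}

\subsubsection{Comparison of the classical and quantum gaps}

For $m=1$, Theorem \ref{theo:cl} gives $\ecl(X)\leq36\delta$. The pseudo spectral gap and the singular value gap of every classical model are $O(\delta)$ as well. Thus \eqref{eq:B} can be stronger, by an unbounded factor, than the inequalities of \cite{Le98,Pa15,HL24} applied to any classical model of the same output. Combining the two examples shows that there is no closed constraint on the two gaps other than the obvious one.

\begin{coro}\label{coro}
As $X$ ranges over the one-dependent processes having a finite classical model, the pairs $(\ecl(X),\eq(X))$ are dense in $\{(x,y):0\leq x\leq y\leq1\}$.
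\end{coro}
\begin{proof}
Let $0<x\leq y<1$. Take $X'$ from Theorem \ref{theo:q} with $\eps_0=y$, and an independent $X''$ from Theorem \ref{theo:cl} with $\eps_0=x$. A model of $X=(X',X'')$ gives models of both coordinates with the same channel. Conversely, the gap of a tensor product of models is the smaller of their gaps. Therefore
\[
x\leq\ecl(X)\leq\frac{x}{1-\sqrt{\omega_m}},\qquad y\leq\eq(X)\leq\frac{y}{1-2^{-m/2}}.
\]
Let $m\to\infty$.
\end{proof}

\section{Extensions to Infinite Memory}\label{sec:ext}

A product of infinitely many relay chains would need infinitely many outcomes. We now fit games at infinitely many scales into a finite alphabet.

\subsection{A Rapidly Mixing Process with No Gapped Quantum Model}

For $g\geq0$, let $\psi(g)$ be the supremum of $|\PP(E\cap E')/(\PP(E)\PP(E'))-1|$ over events of positive probability, where $E$ depends on $(X_k)_{k\leq0}$ and $E'$ on $(X_k)_{k>g}$.

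\begin{theo}\label{theo:noq}
For every sequence $(t_g)_{g\geq0}$ of positive numbers, there is a stationary process on four letters such that:
\begin{enumerate}
\item $\psi(g)\leq t_g$ for all $g$, and \eqref{eq:true} holds for every centered $f$;
\item every quantum model of it has $\eps=\epsp=0$ and $\tau=R=\infty$.
\end{enumerate}
\end{theo}

\begin{proof}
\textbf{1. Construction.}
For each level $j\geq1$, put
\[
\kappa_j=2^{-j-2},\qquad w_j=100j^2+1,\qquad\eta_j=2^{-j-1}\min\{1,t_0,\dots,t_{w_j}\}.
\]
Choose strictly increasing integers $D_j\geq w_j+\log_2(1/\eta_j)$, and set $n_j=(D_j-1)w_j$ and $m_j=4(j+4)D_j$. Then $n_j\geq5jm_j$. We omit the index when the level is fixed.

Let $(u_k)_{k\in\mathbb Z}$ be independent fair bits. Call $[p,p+n]$ a \emph{tile} of level $j$ if
\[
u_p=\dots=u_{p+w-1}=1,\qquad u_{p+iw}=0\quad(1\leq i<D).
\]
Tiles of the same level are disjoint, since no run of $w$ ones can start in $(p,p+n]$. The \emph{marked sites} of the tile are $p+iw$, $0\leq i<D$. Its questions $A,B\in\mathbb F_2^m$ are the bits of $u$ at the first $m$ and the last $m$ unconstrained positions. These lie within distance $2m$ of the respective endpoints.

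Let $q_j$ be the law on $\{\pm1\}$ with $q_j(-1)=\kappa_j$. Given $u$, draw signs $z^{(j)}_k$ independently with law $q_j$, with one exception. At the marked sites of each tile of level $j$, the $D$ signs of that level are drawn jointly, with law
\begin{equation}\label{eq:tile}
q_j^{\otimes D}(z)+\eta\,\kappa^D(-1)^{A\cdot B}z_1\cdots z_D.
\end{equation}
The density of \eqref{eq:tile} with respect to $q_j^{\otimes D}$ lies in $[1-\eta,1+\eta]$, and every proper marginal is a power of $q_j$. Since $\sum_j\kappa_j<\infty$, the product $x_k=\prod_jz_k^{(j)}$ is defined almost surely. The process is $X_k=(u_k,x_k)$.

\medskip\noindent\textbf{2. Concentration and mixing.}
Each $w_j$ is odd, so every tile has marked sites of both parities. Hence the even and the odd subsequences of $X$ are i.i.d., which proves \eqref{eq:true}.

Let $J_-=[-N,0]$ and $J_+=[g+1,g+N]$. Given $u$, the density of the signs on $J_-\cup J_+$ has one factor for each tile whose marked sites all lie in this set. The factors from tiles contained in $J_-$ depend only on $(u,z)|_{J_-}$, and their product is the marginal density there. The same holds for $J_+$.

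Every remaining tile crosses the gap. There is at most one at each level, and its level satisfies $w_j>g$. Average over the bits $u_k$ outside $J_-\cup J_+$. The ratio of the joint density to the product of the marginals then lies between $\prod_{w_j>g}(1-\eta_j)$ and $\prod_{w_j>g}(1+\eta_j)$. Since $\sum_{w_j>g}\eta_j\leq\frac12\min\{1,t_g\}$, letting $N\to\infty$ gives $\psi(g)\leq t_g$.

\medskip\noindent\textbf{3. A Bell test at each level.}
Fix $j\geq2$ and put $K=2^m$. Consider an interval $[p,p+n]$ with $p=-\lfloor n/2\rfloor$. Read $A$ and $B$ from their prescribed positions, whether or not the interval is a tile. Let $\chi$ be the product of the $x_k$ over the marked sites if it is a tile, and $0$ otherwise.

No tile of another level has all its marked sites among these: lower levels have smaller spacing, and higher levels have more marked sites. On the event that the interval is a tile, we thus have
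\[
\EE[\chi\mid u]=\Big((1-2\kappa)^D+\eta(2\kappa)^D(-1)^{A\cdot B}\Big)\prod_{i\neq j}(1-2\kappa_i)^D.
\]
This event has probability $2^{-w-D+1}$ and is independent of $A,B$. Also $\prod_i(1-2\kappa_i)\geq1/2$ and $\EE[(-1)^{A\cdot B}]=1/K>0$. Consequently
\begin{equation}\label{eq:obs}
\EE[\chi(-1)^{A\cdot B}]\geq2^{-w-D}\eta\,\kappa^D\geq2^{-(j+4)D}=K^{-1/4}.
\end{equation}

\medskip\noindent\textbf{4. Decay of positive vectors.}
Suppose that a model has $\tau<\infty$, and put $r=2\tau/(2\tau+1)$. For $y\geq0$ in $\mathcal H$ and $k\geq0$, let $\tilde y=\sum_{i\geq0}r^{|i-k|}\Phi^iy$. Comparing consecutive coefficients shows that $(\Id-\Phi)\tilde y-r^ky$ lies between $\pm\tilde y/(2\tau)$. By \eqref{eq:mono},
\[
\|\tilde y\|_2\leq\langle\one,\tilde y\rangle+\tau\|(\Id-\Phi)\tilde y\|_2\leq(4\tau+1)\langle\one,y\rangle+\tau r^k\|y\|_2+\tfrac12\|\tilde y\|_2.
\]
As $0\leq\Phi^ky\leq\tilde y$, we obtain
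\begin{equation}\label{eq:LY}
\|\Phi^ky\|_2\leq(8\tau+2)\langle\one,y\rangle+2\tau r^k\|y\|_2.
\end{equation}
The same inequality holds for $\Phi^\dagger$.

\medskip\noindent\textbf{5. Contradiction.}
Since $n\geq5jm$, the question $B$ does not depend on $X_1,\dots,X_{jm}$. Hence $\fut{1_{B=b}}=\Phi^{jm}y_b$, where $y_b\geq0$, $\sum_by_b=\one$ and $\langle\one,y_b\rangle=1/K$. In particular $\sum_b\|y_b\|_2^2\leq1$. For large $j$ we have $r^{jm}\leq K^{-1/2}$, so \eqref{eq:LY} gives
\[
\Big(\sum_b\|\fut{1_{B=b}}\|_2^2\Big)^{1/2}\leq(10\tau+2)K^{-1/2}.
\]
The same bound holds for the past and $A$. Finally, $\chi$ is the product of a past and a future variable with values in $[-1,1]$. The first part of Lemma \ref{lem:bell}, with $F=G=1$, and \eqref{eq:obs} yield
\[
K^{-1/4}\leq(10\tau+2)^2K^{-1/2}.
\]
This fails for large $j$. So $\tau=\infty$, and Lemma \ref{lem:ces} completes the proof.
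\end{proof}

\subsection{A Gapped Quantum Chain with No Gapped Classical Model}

Here infinitely many registers must be scrambled at a uniform rate with finitely many keys. We use the Margulis--Gabber--Galil expanders \cite[Theorem 8.2]{HLW06}. Consider the four maps
\[
(y_1,y_2)\mapsto(y_1+2y_2+e,\,y_2),\qquad(y_1,y_2)\mapsto(y_1,\,y_2+2y_1+e),\qquad e\in\{0,1\},
\]
and their inverses. For every $N$, averaging over these eight maps has norm at most $\lambda_0=5\sqrt2/8$ on centered functions on $(\mathbb Z/N\mathbb Z)^2$. Taking $N=2^k$ for all $k$ gives the same bound on $\mathbb Z_2^2$, where $\mathbb Z_2$ denotes the $2$-adic integers with Haar measure.

\begin{theo}\label{theo:nocl}
There is a stationary process on a finite alphabet which has an infinite dimensional quantum model with $\eps\geq1/20$, while all its classical models have $\eps=\epsp=0$ and $\tau=R=\infty$.
\end{theo}
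\begin{proof}
\textbf{1. Construction.}
The memory consists of a counter $\ell\geq0$ with law $2^{-\ell-1}$, a Haar distributed point $Y\in\mathbb Z_2^2$, and two-qubit registers indexed by $j\geq0$ in the tracial state. Each step consists of three operations.
\begin{enumerate}
\item Apply one of the eight maps to $Y$, chosen uniformly, and record the choice.
\item Choose and record a uniform two-qubit Pauli operator. Apply it to every register $j$ for which the $j$-th binary digit of $Y_1$ is $1$.
\item With probability $1/2$, increase $\ell$ by one and record that there was no click. Otherwise perform a magic square click, as in Theorem \ref{theo:cl} with $m=1$, on register $\ell$. Record its outcome and the $\ell$-th digits of $Y_1,Y_2$, and reset $\ell$ to $0$.
\end{enumerate}
Call the value of $\ell$ at a click its \emph{level}; it is not part of the outcome. There are finitely many outcomes. The channels $\Theta_1,\Theta_2,\Theta_3$ of the three operations preserve the product state, and $\Phi=\Theta_1\Theta_2\Theta_3$.

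\medskip\noindent\textbf{2. The quantum gap.}
All three channels commute with the projection onto functions of $\ell$. On such functions $\Phi y(\ell)=\frac12y(\ell+1)+\frac12y(0)$, which reduces the variance by a factor of at least $2$.

On the orthogonal complement it suffices to bound $\Theta_1\Theta_2$. This map acts separately on the coefficient of each finitely supported Pauli string $\bigotimes_jQ_j$. For the trivial string the coefficient has mean zero in $Y$, so the norm is at most $\lambda_0$.

For any other string, $\Theta_2$ multiplies by the indicator of the event that the $Q_j$ selected by the digits of $Y_1$ have scalar product, that is, multiply to a multiple of $\one$. Flipping one digit with $Q_j\neq\one$ shows that this event has probability at most $1/2$. Write $\Theta_1=(1-\lambda_0)\Pi_Y+\lambda_0S$, where $\Pi_Y$ averages over $Y$ and $S$ is a contraction. Altogether we get $\|\Phi\|_0\leq\lambda_0+(1-\lambda_0)/\sqrt2<0.97$, so $\eps\geq1/20$.

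\medskip\noindent\textbf{3. Classical models.}
The past determines the levels of all past clicks. The future determines the levels of all future clicks except the first. Almost surely every level occurs among these on each side. The maps applied to $Y$ are recorded and invertible modulo every power of $2$. By induction on the digits, each side therefore determines $Y$ at all its own times, and hence the Pauli operators applied to each register.

Fix $j$. Define past variables $A,\hat\alpha$ so that register $j$ is in the state $\psi_{A\hat\alpha}$ at time $0$. Define future variables $B,\hat\beta$ as in Lemma \ref{lem:relay}, using the first click of level $j$ strictly after the first future click. The questions are uniform. The game is won unless the first future click has level $j$, an event whose probability tends to $0$ as $j\to\infty$.

In any classical model, the second part of Lemma \ref{lem:bell} gives $\mathcal Z(1,1)\geq(1-o(1))/\sqrt8$. Consider the centered vectors
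\[
x_a=\past{1_{A=a}}-\one/3,\qquad y_b=\fut{1_{B=b}}-\one/3.
\]
Since $1/\sqrt8-1/3>1/50$, for large $j$ one of $\sum_a\|x_a\|_2^2$ and $\sum_b\|y_b\|_2^2$ is at least $1/100$.

On the other hand, $A\neq A\circ T^{-1}$ requires a click of level $j$ at time $0$. Similarly, $B\neq B\circ T$ requires a click at time $1$ whose successor has level $j$. Each event has probability $2^{-j-2}$. By \eqref{eq:pf} and the contractivity of $\mathsf P$ and $\mathsf F$,
\[
\sum_a\|(\Id-\Phi^\dagger)x_a\|_2^2\leq2^{-j-1},\qquad\sum_b\|(\Id-\Phi)y_b\|_2^2\leq2^{-j-1}.
\]
Letting $j\to\infty$ shows that $\tau=\infty$, and Lemma \ref{lem:ces} applies.
\end{proof}

\section{Conclusions and Outlook}\label{sec:concl}

The inequalities \eqref{eq:B} and \eqref{eq:H} can miss the true concentration rate by an unbounded factor, even after optimisation over all quantum models of the output. They can also have constants which no classical model approaches. Both effects occur for one-dependent outputs, of a qutrit in the first case and of two qubits in the second. They persist for the pseudo spectral gap and the singular value gap. In each case the model has to retain information about a question for a long time, although the output has no correlations across a single omitted outcome.

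Two questions remain open. The process of Theorem \ref{theo:noq} mixes arbitrarily fast but is not finitely dependent, and we do not know whether a finitely dependent process on a finite alphabet can have $\tau=\infty$ in every model. The quantum model of Theorem \ref{theo:nocl} is infinite dimensional, and we do not know whether the output of every finite dimensional irreducible quantum chain has a classical model with $\tau<\infty$. If it does, Theorem \ref{theo:cl} shows that this $\tau$ cannot be bounded in terms of the channel and the number of outcomes.

\begin{thebibliography}{99}\small
\bibitem{AGKV89} J. Aaronson, D. Gilat, M. Keane and V. de Valk. An algebraic construction of a class of one-dependent processes. \emph{Ann. Probab.} 17, 1989.
\bibitem{AC82} L. Accardi and C. Cecchini. Conditional expectations in von Neumann algebras and a theorem of Takesaki. \emph{J. Funct. Anal.} 45, 1982.
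\bibitem{BGKT20} S. Bravyi, D. Gosset, R. K\"onig and M. Tomamichel. Quantum advantage with noisy shallow circuits. \emph{Nature Phys.} 16, 2020.
\bibitem{BGM93} R. M. Burton, M. Goulet and R. Meester. On 1-dependent processes and $k$-block factors. \emph{Ann. Probab.} 21, 1993.
\bibitem{Ch23} S. Chatterjee. Spectral gap of nonreversible Markov chains. arXiv:2310.10876.
\bibitem{FLW24} M. Fanizza, J. Lumbreras and A. Winter. Quantum theory in finite dimension cannot explain every general process with finite memory. \emph{Commun. Math. Phys.} 405, 2024.
\bibitem{Gao22} X. Gao, E. R. Anschuetz, S.-T. Wang, J. I. Cirac and M. D. Lukin. Enhancing generative models via quantum correlations. arXiv:2101.08354.
\bibitem{GGG} F. Girotti, J. P. Garrahan and M. Gu\c{t}\u{a}. Concentration inequalities for output statistics of quantum Markov processes. \emph{Ann. Henri Poincar\'e} 24, 2023. Numbering follows the arXiv version.
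\bibitem{GO02} P. W. Glynn and D. Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.} 56, 2002.
\bibitem{Ha10} M. J. W. Hall. Local deterministic model of singlet state correlations based on relaxing measurement independence. \emph{Phys. Rev. Lett.} 105, 2010.
\bibitem{Ho63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{HL16} A. E. Holroyd and T. M. Liggett. Finitely dependent coloring. \emph{Forum Math. Pi} 4, 2016.
\bibitem{HLW06} S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.} 43, 2006.
\bibitem{HL24} D. Huang and X. Li. Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof. arXiv:2408.04930.
\bibitem{LP04} C. A. Le\'on and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. \emph{Ann. Appl. Probab.} 14, 2004.
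\bibitem{Le98} P. Lezaud. Chernoff-type bound for finite Markov chains. \emph{Ann. Appl. Probab.} 8, 1998.
\bibitem{LPSW07} N. Linden, S. Popescu, A. J. Short and A. Winter. Quantum nonlocality and beyond: limits from nonlocal computation. \emph{Phys. Rev. Lett.} 99, 2007.
\bibitem{Me90} N. D. Mermin. Simple unified form for the major no-hidden-variables theorems. \emph{Phys. Rev. Lett.} 65, 1990.
\bibitem{MBW10} A. Monras, A. Beige and K. Wiesner. Hidden quantum Markov models and non-adaptive read-out of many-body states. arXiv:1002.2337.
\bibitem{Pa15} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.} 20, 2015.
\bibitem{Per90} A. Peres. Incompatible results of quantum measurements. \emph{Phys. Lett. A} 151, 1990.
\bibitem{Pe84} D. Petz. A dual in von Neumann algebras with weights. \emph{Quart. J. Math.} 35, 1984.
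\bibitem{PR94} S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. \emph{Found. Phys.} 24, 1994.
\bibitem{Ra98} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{RE25} P. M. Riechers and T. J. Elliott. Identifiability and minimality bounds of quantum and post-quantum models of classical stochastic processes. arXiv:2509.03004.
\bibitem{Ts80} B. S. Tsirelson. Quantum generalizations of Bell's inequality. \emph{Lett. Math. Phys.} 4, 1980.
\bibitem{Zh26} J.-X. Zhu. Bernstein-type inequalities for Markov processes via resolvent estimates. arXiv:2611.21444.
\bibitem{ZBB24} M. Zonnios, A. Boyd and F. C. Binder. Quantum generation of stochastic processes: spectral invariants and memory bounds. arXiv:2412.12812.
\end{thebibliography}

\end{document}
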